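# Dimension reduction for network data with more covariates than nodes

Claude

*Autonomous unpublished manuscript*

## Summary

Existing theory for network-supervised dimension reduction requires the number of covariates $p$ to be small relative to the number of nodes $n$. We show that when the edge covariates are not additive in the two nodes, as with mismatch indicators, the relevant sample size is the number of edges. We take $p\ge n$, bounded edge covariates built from independent nodal attributes, and an index model with a smooth link in which each covariate has an effect of size $O(p^{-1/2})$. If the index is nondegenerate and the average Hessian of the link is nonsingular, a polynomial-time estimator that does not use the link recovers the projection with squared error $O\{p/(n^2\rho)+(\log p)^3/n\}$, where $\rho$ is the order of the edge density. The first term cannot be improved. Our main result concerns the critical scale $p\asymp n^2\rho$ and finite-rank edge covariates with no additive part. The network is then worth as much as $n(n-1)/2$ independent observations with Gaussian covariates. The mutual informations agree to leading order, and the Bayes and minimax risks for three natural targets agree up to an arbitrarily small relative change in sample size, for every prior and parameter set within the model. For dense networks with one index and a known link with bounded derivatives of all orders, a polynomial-time estimator attains the spectral threshold of the Gaussian model. In an explicit homophily model, no estimator succeeds below that threshold.

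*Some key words:* Degenerate U-statistic; Dimension reduction; Dyadic data; Gaussian equivalence; Network; Phase transition.

## 1. Introduction

Networks are often recorded together with long lists of nodal attributes, and a basic task is to find the combinations of attributes that govern who connects to whom. The list can be much longer than the list of nodes. Christakis & Fowler (2014), for example, related friendships among about two thousand people to their similarity at several hundred thousand genetic markers. Standard models for networks with covariates, such as those of Hoff et al. (2002), Graham (2017) and Yan et al. (2019), keep the number of covariates fixed and specify the link function.

Zhao et al. (2022) removed both restrictions. They compare the attributes of two nodes through a bivariate function, typically a difference for a continuous attribute and a mismatch indicator for a categorical one. They then estimate a projection of these edge covariates from the eigenvectors of a weighted second-moment matrix. Their error bound is of order $(pm_{\rm net}^2/n)^{1/2}$, where $m_{\rm net}\ge1$ measures dependence. The bound is obtained by splitting the dyads into matchings, so it credits the network with at most $n/2$ observations and is uninformative once $p\ge n$. This leaves open how much a network is really worth. It has $N=n(n-1)/2$ dyads, but their covariates are strongly dependent: for binary attributes, the mismatch indicators on a spanning tree determine all the others.

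Several lines of work bear on this question. In fixed dimension, degenerate dyadic averages converge faster than $n^{-1/2}$, possibly to non-Gaussian limits (Menzel, 2021), and Chiang et al. (2023) control coordinatewise errors in high-dimensional dyadic arrays. Matrices whose columns are random outer products satisfy a restricted isometry property (Fengler & Jung, 2019) and the Marchenko–Pastur law (Bryson et al., 2021), but these results concern the design alone. For independent observations with Gaussian covariates, exact risks and thresholds in index models are known (Barbier et al., 2019; Mondelli & Montanari, 2019; Lu & Li, 2020; Kovačević et al., 2025). Gaussian equivalence theorems cover other designs with independent observations (Korada & Montanari, 2011; Montanari & Saeed, 2022; Hu & Lu, 2023; Xu et al., 2025), or with block dependence or mixing (Mallory et al., 2025). Particular algorithms have also been analysed for structured designs with randomized signs or signals (Dudeja & Bakhshizadeh, 2022; Dudeja et al., 2023). To our knowledge, none of these gives the optimal risk for dyadic covariates.

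In this paper we answer the question for independent attributes with small individual effects. Our first contribution is a dichotomy. Additive edge covariates, such as differences, do not allow recovery when $p/\log p\gg n$. Covariates with a nonadditive part allow consistent recovery, without knowledge of the link, whenever $p$ is of smaller order than the number of edges and the link has a nonsingular average Hessian.

Our second and main contribution is an exact equivalence when $p$ is proportional to the number of edges. For finite-rank covariates with no additive part, the dependence between dyads costs nothing to leading order. This holds for every prior within the model, for any fixed number of indices, for known or unknown link, and for dense or sparse networks. It is not a consequence of approximate normality of the design: for balanced binary attributes, the standardized sum of a covariate over all dyads has a chi-squared type limit. What matters is that the design is Gaussian in the directions selected by the posterior distribution.

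Our third contribution is computational. In dense single-index networks with such covariates, the threshold of the best spectral method for the Gaussian model is reached in polynomial time.

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $P_B$ for the projection onto the column space of $B$. The matrix ${\rm off}(A)$ is $A$ with its diagonal set to zero. Mutual information and Kullback–Leibler divergence are denoted by $I$ and ${\rm KL}$. Positive constants $c$ and $C$ may change from line to line, and depend only on the constant $K$ below unless stated otherwise. Proofs are in the Appendix.

## 2. Dimension reduction with dyadic covariates

### 2.1. Notation and background

Node $i$ has attributes $U_i=(U_{i1},\ldots,U_{ip})$. All $np$ attributes are independent, and the law of $U_{it}$ may depend on $t$ but not on $i$. For a dyad $e=\{i,j\}$, the edge covariate $X_e\in\mathbb R^p$ has entries $X_{e,t}=\phi_t(U_{it},U_{jt})$, where $\phi_t$ is symmetric and centred. Its Hoeffding decomposition is
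$$\phi_t(u,u')=a_t(u)+a_t(u')+\psi_t(u,u'),\qquad E a_t(U_{1t})=0,\quad E\psi_t(u,U_{1t})=0 .$$
We call $\psi_t$ the nonadditive part. It is nonzero for the mismatch indicator and for the absolute difference of any nonconstant attribute.

Given the attributes, the edge indicators $w_e$ are independent, with
$${\rm pr}(w_e=1\mid U)=\rho\,h(Z_e),\qquad Z_e=p^{-1/2}B^{\rm T}X_e. \tag{1}$$
Here $0<\rho\le1$ may depend on $n$, and $B\in\mathbb R^{p\times r}$ has rows $b_t^{\rm T}$. The parameter is $\theta=(B,h)$, and we observe $X=(X_e)$ and $w=(w_e)$.

**Assumption 1.** For a constant $K\ge2$: (i) $n\le p\le Kn^2$, $r\le K$ and $\max_t\|b_t\|\le K$; (ii) $1/K\le h\le1-1/K$, and the partial derivatives of $h$ of orders one to three are bounded by $K$; (iii) $|\phi_t|\le K$ and $E\psi_t(U_{1t},U_{2t})^2=1$.

Condition (iii) fixes the scale of each covariate and keeps its nonadditive part from vanishing. Without that part, little can be learned.

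**Proposition 1.** *Suppose that Assumption 1(i) and (ii) hold with $r=1$, and that $X_{ij,t}=a_t(U_{it})\pm a_t(U_{jt})$ for $i<j$, where $|a_t|\le K$. If $B$ is uniform on $\{-1,1\}^p$, then every estimator $\hat\beta$ of unit length satisfies $E(\hat\beta^{\rm T}B)^2/p\le Cn(\log p)/p$.*

### 2.2. The estimator

Take a group of $2m$ nodes, labelled $1,\ldots,m$ and $1',\ldots,m'$. The tetrad difference $D_{ij}=X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'}$ removes the additive part of every covariate, much as tetrads remove degree effects in Graham (2017). Define
$$\hat G=\frac{2}{m(m-1)\rho}\sum_{1\le i<j\le m}w_{ij}\,{\rm off}(D_{ij}D_{ij}^{\rm T}),\qquad G=p^{-1}BHB^{\rm T},\quad H=E\nabla^2h(Z_{12}).$$
The matrix $\hat G$ is a version of the matrix of Zhao et al. (2022), and $G$ corresponds to the principal Hessian matrix of Li (1992).

**Proposition 2.** *Under Assumption 1, $\|E\hat G-G\|_{\rm op}\le Cp^{-1/2}$.*

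We reduce the dimension in stages, in the spirit of the recursion of Lai et al. (2016). Put $\Pi_0=I_p$ and $k_0=p$. While $k_j>2r$, put $k_{j+1}=\max(2r,\lceil k_j/8\rceil)$, and let $J$ be the first index with $k_J\le2r$.

1. Choose disjoint groups of $2m_j$ nodes, where $m_j=\lfloor n\{2^{-j}+(J+1)^{-1}\}/8\rfloor$ $(j=0,\ldots,J)$. Compute $\hat G_j$ from group $j$.
2. For $j<J$, let $\Pi_{j+1}$ project onto the $k_{j+1}$ eigenvectors of $\Pi_j\hat G_j\Pi_j$, within the range of $\Pi_j$, whose eigenvalues are largest in absolute value.
3. Set $\tilde G=\Pi_J\hat G_J\Pi_J$. Let $\hat B$ consist of its $r$ eigenvectors whose eigenvalues are largest in absolute value.

The estimator $\hat B$ depends on neither $h$ nor $\rho$.

### 2.3. Connection to regression with independent observations

The *Gaussian experiment* of size $m$ consists of $m$ independent pairs $(X_e,w_e)$, where $X_e\sim N(0,I_p)$ and $w_e$ follows (1) given $X_e$. We compare it with the network through three targets. With $Z\sim N(0,B^{\rm T}B/p)$, these are
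$$\tau_\theta(x)=h(p^{-1/2}B^{\rm T}x),\qquad \tau_\theta(t)=b_t^{\rm T}E\nabla h(Z),\qquad \tau_\theta(s,t)=b_s^{\rm T}E\{\nabla^2h(Z)\}b_t. \tag{2}$$
Each is a bounded function on a probability space $(\Omega,\mu)$, with $x\sim N(0,I_p)$ and with $s,t$ independent and uniform on $\{1,\ldots,p\}$. The loss is the squared distance in $L^2(\mu)$.

The first loss measures prediction of the link probability, and the second measures estimation of the average derivative. The third is the squared Frobenius error for the matrix $G$ of the Gaussian experiment. If $B^{\rm T}B=pI_r$ and $h$ depends only on $\|z\|$, that matrix is a multiple of $P_B$.

For a prior $\pi$ on $\theta$, let $R_{\rm net}(n)$ and $R_{\rm ind}(m)$ denote the Bayes risks in the network and in the Gaussian experiment. Let $I_{\rm net}(n)$ and $I_{\rm ind}(m)$ denote the corresponding values of $I(\theta;w\mid X)$. Noninteger sample sizes are rounded down.

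## 3. Asymptotics

We begin with the rate of convergence.

**Theorem 1.** *Suppose that Assumption 1 holds and $n\ge C$.*

*(i) We have*
$$E\|\tilde G-G\|_F^2\le C\left\{\frac{p}{n^2\rho}+\frac{(\log p)^3}{n}\right\}.$$
*If the smallest singular values of $H$ and $B^{\rm T}B/p$ are at least $1/K$, the same bound holds for $E\|P_{\hat B}-P_B\|_F^2$.*

*(ii) Let $r=1$ and let $h$ be known. For every estimator $\hat B$, the maximum of $E\|P_{\hat B}-P_B\|_F^2$ over $\{B:\|B\|^2=p,\ \max_t|b_t|\le2\}$ is at least $c\min\{1,p/(n^2\rho)\}$.*

The two bounds have the same order when $n\rho(\log p)^3\le p\le n^2\rho$. Part (i) and Proposition 2 also allow graphon-type dependence. The link may be $h(Z_{ij},\xi_i,\xi_j)$, symmetric in latent variables $\xi_i$ that are independent, identically distributed and independent of the attributes. Assumption 1(ii) is then imposed on $h$ as a function of its first argument.

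By Theorem 1, the critical scale is $p\asymp N\rho$. There the risk is typically of constant order, and we ask for its exact value.

**Assumption 2.** For each $t$, we have $\phi_t(u,u')=\sum_{k\le K}\lambda_{tk}\varphi_{tk}(u)\varphi_{tk}(u')$, where $|\lambda_{tk}|\le K$, $|\varphi_{tk}|\le K$ and $E\varphi_{tk}(U_{1t})=0$.

**Assumption 3.** We have $1/K\le N\rho/p\le K$.

Assumption 2 implies $\phi_t=\psi_t$. It covers standardized mismatch indicators with a bounded number of equally likely categories. It also covers products of bounded standardized attributes with any distribution, as used in measures of genetic relatedness. Assumption 3 allows every density from bounded average degree to a dense graph.

**Theorem 2.** *Under Assumptions 1–3, as $n\to\infty$,*
$$\sup_\pi|I_{\rm net}(n)-I_{\rm ind}(N)|=o(p),$$
*where the supremum is over all priors on parameters satisfying Assumption 1.*

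The prior need not have independent rows or random signs, and it may be supported on many links. The proof exchanges one covariate at a time. Under the posterior, the score of each covariate is a quadratic form whose matrix has vanishing operator norm, and such forms are asymptotically normal.

Equality of information does not by itself imply equality of risks. Because Theorem 2 holds for every prior, however, it can be strengthened to our main result.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$. For each target in (2),*
$$R_{\rm ind}\{(1+\varepsilon)N\}-o(1)\ \le\ R_{\rm net}(n)\ \le\ R_{\rm ind}\{(1-\varepsilon)N\}+o(1),$$
*uniformly over priors on parameters satisfying Assumption 1. The same inequalities hold for the minimax risks over any set of such parameters.*

Thus the effective sample size of the network is $\{1+o(1)\}N$. Any limiting risk of the Gaussian experiment is also a limiting risk of the network, at every value of $N\rho/p$ where that limit is continuous.

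The estimator behind Theorem 3 is not computationally efficient, so we turn to spectral methods. Let $r=1$, $\rho=1$, $\|B\|^2=p$ and $\beta=p^{-1/2}B$. For a fixed link and $Z\sim N(0,1)$, put
$$\bar h=Eh(Z),\qquad H_0=Eh''(Z),\qquad \alpha_c=\bar h(1-\bar h)/H_0^2,$$
and suppose that $H_0\ne0$. Given scores $T(0)$ and $T(1)$, let $\Gamma=N^{-1}\sum_eT(w_e)X_eX_e^{\rm T}$.

We use the following result for the Gaussian experiment with $N/p\to\alpha$ (Mondelli & Montanari, 2019; Lu & Li, 2020). If $\alpha>\alpha_c$, there are explicit scores for which, almost surely, the two largest eigenvalues of $\Gamma$ converge to distinct limits. For these scores, the squared inner product of the leading eigenvector with $\beta$ converges to a constant $A(\alpha)>0$. No choice of scores gives a smaller threshold.

**Theorem 4.** *In this setting, suppose that Assumptions 1 and 2 hold, that $h$ is known and has bounded derivatives of all orders, and that $N/p\to\alpha>\alpha_c$. For every $\alpha'\in(\alpha_c,\alpha)$, there is a polynomial-time estimator $\hat\beta$ of unit length, based on the network, such that*
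$$\liminf_{n\to\infty}\ \inf_B\ E(\hat\beta^{\rm T}\beta)^2\ge A(\alpha')>0 .$$

The estimator computes $\Gamma$ on most of the nodes and keeps the eigenvectors beyond the bulk of the spectrum. It then applies the procedure of § 2.2 within their span, using the remaining nodes.

## 4. Examples

In both examples Assumptions 1 and 2 hold, $r=1$, $\rho=1$, $N/p\to\alpha\in(0,\infty)$, and $h$ is fixed and known.

*Example 1.* Let the $b_t$ be independent draws from a bounded law $P_0$ with unit second moment. With $V,W$ independent standard normal and $b_0\sim P_0$, define
$$\Psi_0(s)=E\log\int\exp(sb_0b+s^{1/2}Vb-sb^2/2)\,P_0({\rm d}b),$$
$$\Psi_1(q)=-E\,{\rm ent}\big(E[h\{q^{1/2}V+(1-q)^{1/2}W\}\mid V]\big),$$
where ${\rm ent}$ is the binary entropy. Let $q^*(\alpha)$ maximize $\inf_{s\ge0}\{\Psi_0(s)+\alpha\Psi_1(q)-sq/2\}$ over $q\in[0,1]$.

For nonconstant $h$, Barbier et al. (2019) show that the maximizer is unique for all $\alpha$ outside a countable set. On the remaining values, $q^*$ is continuous and the Bayes risk for $BB^{\rm T}/p$ in the Gaussian experiment tends to $1-q^*(\alpha)^2$.

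**Corollary 1.** *If $H_0\ne0$, then for all $\alpha$ outside this countable set, the network satisfies*
$$p^{-2}E\|BB^{\rm T}-E(BB^{\rm T}\mid X,w)\|_F^2\to1-q^*(\alpha)^2 .$$

*Example 2.* Let $B$ be uniform on $\{-1,1\}^p$. Let connections be most likely when the projected covariate is small, with
$$h(z)=c_0+c_1\exp(-\omega z^2/2),\qquad c_0,c_1>0,\quad c_0+c_1<1,\quad 0<\omega\le2/3 .$$
Then $\bar h=c_0+c_1(1+\omega)^{-1/2}$ and $\alpha_c=\bar h(1-\bar h)(1+\omega)^3/(c_1\omega)^2$.

**Corollary 2.** *If $\alpha<\alpha_c$, every estimator of unit length satisfies $E(\hat\beta^{\rm T}\beta)^2\to0$. If $\alpha>\alpha_c$, a polynomial-time estimator satisfies $\liminf E(\hat\beta^{\rm T}\beta)^2>0$.*

In this model, therefore, the direction can be estimated better than by chance up to $p\sim n^2/(2\alpha_c)$ covariates and no further, with or without computational constraints.

Correlated attributes are not covered by our results. Mismatch indicators with unequal category frequencies, and latent node effects, are covered by Theorem 1 but not by Theorems 2–4.

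## Appendix

### A1. Proofs of Propositions 1 and 2

We use the bound ${\rm KL}\{{\rm Ber}(\rho u)\,\|\,{\rm Ber}(\rho v)\}\le C\rho(u-v)^2$ for $u,v\in[1/K,1-1/K]$.

*Proof of Proposition 1.* Given $U$, the law of $w$ depends on $B$ only through the $n$ numbers $p^{-1/2}\sum_ta_t(U_{it})b_t$, which lie in $[-Kp^{1/2},Kp^{1/2}]$. Rounding them to a grid of mesh $1/n$ changes the law by a divergence of at most $CN/n^2$. Comparing with the uniform mixture over the grid gives
$$I(B;w\mid U)\le n\log(Cnp^{1/2})+C\le Cn\log p .$$
For a fixed unit vector $u$, $E\exp\{(u^{\rm T}B)^2/4\}\le2^{1/2}$. The Donsker–Varadhan inequality therefore gives $E(\hat\beta^{\rm T}B)^2\le4I(B;w\mid U)+2\log2$. □

*Proof of Proposition 2.* We suppress the latent variables, if any. Given $U_1$ and $U_2$, the entries of $D_{12}$ are independent with means $\psi_t=\psi_t(U_{1t},U_{2t})$. Hence $E\hat G_{st}=E\{h(Z_{12})\psi_s\psi_t\}$ for $s\ne t$.

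Write $Z_{12}=Z^0+p^{-1/2}(X_{12,s}b_s+X_{12,t}b_t)$, where $Z^0$ is independent of attributes $s$ and $t$, and expand $h$ to second order about $Z^0$. Since $E\psi_t=0$ and $E(\psi_tX_{12,t})=1$, only the mixed second-order term survives. Thus
$$E\hat G_{st}=p^{-1}b_s^{\rm T}E\{\nabla^2h(Z^0)\}b_t+O(p^{-3/2})=G_{st}+O(p^{-3/2}).$$
The diagonal entries of $G$ are $O(1/p)$, so $\|E\hat G-G\|_F\le Cp^{-1/2}$. □

### A2. Proof of Theorem 1

**Lemma A1.** *Under Assumption 1 with $n\ge C$, start the procedure of § 2.2 from any fixed projection $\Pi_0$ of rank $k_0$. Then*
$$E\|\tilde G-\Pi_0G\Pi_0\|_F^2\le C\{k_0/(n^2\rho)+(\log p)^3/n\}.$$

*Proof.* We first show that for fixed projections $\Pi$ and $P$ of ranks $k\ge1$ and $l$,
$$E\|\Pi(\hat G-G)P\|_F^2\le Cl\{k/(m^2\rho)+1/m\}. \tag{A1}$$
Let $V_i=(U_i,U_{i'},\xi_i)$ and $Y_{ij}=\rho^{-1}w_{ij}\Pi\,{\rm off}(D_{ij}D_{ij}^{\rm T})P$. Given $V_1$, the entries of $D_{12}$ are independent, centred and bounded, so $E\{(u^{\rm T}D_{12})^4\mid V_1\}\le C$ for unit vectors $u$. Also ${\rm pr}(w_{12}=1\mid V_1,V_2)\le\rho$. It follows that $E\|Y_{12}\|_F^2\le Ckl/\rho$, and that $E(Y_{12}\mid V_1)$ has bounded operator norm and rank at most $l$.

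The variance of the average of the $Y_{ij}$ is at most
$$Cm^{-2}E\|Y_{12}\|_F^2+Cm^{-1}E\|E(Y_{12}\mid V_1)\|_F^2 .$$
By Proposition 2, the squared bias is at most $Cl/p\le Cl/m$. This proves (A1).

Put $G_j=\Pi_jG\Pi_j$ and $\Delta_j=\Pi_j(\hat G_j-G)\Pi_j$. Let $P_j$ project onto the range of $G_j$, whose dimension is at most $r$, and let $\epsilon_j^2=k_j/(m_j^2\rho)+1/m_j$. The projections $\Pi_j$ and $P_j$ are independent of $\hat G_j$, so (A1) gives
$$E\|\Delta_j\|_F^2\le Ck_j\epsilon_j^2,\qquad E\|\Delta_jP_j\|_F^2\le C\epsilon_j^2 .$$

For $j<J$, Weyl's inequality bounds the $(k_{j+1}+1)$th singular value of $G_j+\Delta_j$ by $\|\Delta_j\|_F(k_{j+1}-r)^{-1/2}\le4k_j^{-1/2}\|\Delta_j\|_F$. Since $G_j=(G_j+\Delta_j)P_j-\Delta_jP_j$ and $G_{j+1}=\Pi_{j+1}G_j\Pi_{j+1}$,
$$\|G_j-G_{j+1}\|_F\le2\|(I_p-\Pi_{j+1})G_j\|_F\le8(r/k_j)^{1/2}\|\Delta_j\|_F+2\|\Delta_jP_j\|_F .$$
Finally, $\tilde G-G_J=\Delta_J$ and $k_J\le2r$. Minkowski's inequality gives $(E\|\tilde G-G_0\|_F^2)^{1/2}\le C\sum_{j\le J}\epsilon_j$.

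We have $k_j\le Ck_08^{-j}$, $m_j\ge cn2^{-j}$, $m_j\ge cn/(J+1)$ and $J\le C\log p$. Hence the sum is at most $C\{k_0/(n^2\rho)\}^{1/2}+C(\log p)^{3/2}n^{-1/2}$. □

The first assertion of Theorem 1(i) is the case $\Pi_0=I_p$. For the second, $\tilde G_r=P_{\hat B}\tilde G$ is a best rank-$r$ approximation of $\tilde G$. Therefore
$$\|(I_p-P_{\hat B})G\|_F\le\|G-\tilde G_r\|_F\le2\|\tilde G-G\|_F .$$
The matrix $G$ has the same column space as $B$, and its nonzero singular values are at least $K^{-2}$. Thus $\|P_{\hat B}-P_B\|_F\le C\|\tilde G-G\|_F$.

For (ii), let $\delta^2=\min\{1,cp/(N\rho)\}$. Take $b_t=\pm\delta$ for $t\le\lfloor p/2\rfloor$, and give the other entries the common positive value that makes $\|B\|^2=p$. That value is at most $2^{1/2}$. Changing one sign changes the law of the data by a divergence of at most $CN\rho\delta^2/p$, which is below $1/2$ for small $c$. Two such vectors that differ in $d$ signs have nonnegative inner product, so
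$$\|P_B-P_{B'}\|_F^2\ge\|B-B'\|^2/p=4\delta^2d/p .$$
Assouad's lemma gives the lower bound $c\delta^2$. □

### A3. Proof of Theorem 2

Let $Q$ be the law under which the $w_e$ are independent ${\rm Ber}(\rho/2)$. Let $\mathcal D(\pi)$ be the expected divergence from $Q$ of the law of $w$ given $X$ under the prior $\pi$. Since
$$I(\theta;w\mid X)=\int\mathcal D(\delta_\theta)\,\pi({\rm d}\theta)-\mathcal D(\pi),$$
it suffices to show that $\mathcal D$ differs by $o(p)$ between the two designs, uniformly in $\pi$.

The $p$ columns $(X_{e,t})_e$ are independent, and we replace them one at a time by standard Gaussian vectors. Fix $t$ and condition on all other columns. We show that replacing column $t$ changes $\mathcal D$ by $o(1)$, uniformly in $\pi$, in $t$ and in the other columns.

*Step 1: decomposition.* Write $x=(x_e)$ for column $t$. Let $q_e(x_e)$ be the connection probability under $\theta$, and put $q_e=q_e(0)$. Let $P_\theta$ be the law of $w$ when $x=0$, and let $P_\pi=\int P_\theta\,\pi({\rm d}\theta)$. Define
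$$\chi_e=\frac{w_e-q_e}{\{q_e(1-q_e)\}^{1/2}},\qquad d_e(x_e)=\frac{q_e(x_e)-q_e}{\{q_e(1-q_e)\}^{1/2}},\qquad L_\theta=\prod_e\{1+\chi_ed_e(x_e)\}.$$
Then $L_\theta$ is the likelihood ratio of column $x$ against column $0$. Since $\rho/p\asymp1/N$, Taylor's theorem gives constants $c_e$ and $c_e'$, depending on $\theta$ and bounded by $C$, such that
$$d_e(u)=N^{-1/2}\{c_eu+p^{-1/2}c_e'u^2+O(|u|^3/p)\}. \tag{A2}$$
It also gives $|d_e(u)|\le CN^{-1/2}|u|$ and $|d_e(u)-N^{-1/2}c_eu|\le C(Np)^{-1/2}u^2$.

In the rest of this proof, $\theta\sim\pi$, $w\sim P_\theta$, and $x$ is independent of both. Let $\langle\cdot\rangle$ denote the average over $\theta$ given $w$ under this law. With $\Phi=\log(P_\pi/Q)$,
$$\mathcal D=E\{L_\theta\Phi(w)\}+E\{\langle L\rangle\log\langle L\rangle\}. \tag{A3}$$

*Step 2: the first term.* Fix $\theta$. Under $P_\pi$, the conditional odds of $w_e=1$ given the other indicators lie in $[\rho/K,K\rho]$. Changing one $w_e$ therefore changes $\Phi$ by at most $C$, and the Efron–Stein inequality gives ${\rm var}_\theta(\Phi)\le CN\rho\le Cp$.

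For a set $F$ of dyads, let $\mu_F=E\prod_{e\in F}d_e(x_e)$ for the dyadic column, and let $\mu_F'$ be the same quantity for the Gaussian column. The products $\prod_{e\in F}\chi_e$ are orthonormal under $P_\theta$. Hence the two values of $E\{L_\theta\Phi(w)\mid\theta\}$ differ by at most
$$C\Big\{p\sum_{F\ne\emptyset}(\mu_F-\mu_F')^2\Big\}^{1/2}. \tag{A4}$$
We bound the sum in four parts.

(a) Both columns have entries with mean zero and variance one. By (A2), the sets with $|F|=1$ contribute $O(p^{-2})$.

(b) The Gaussian entries are independent and $(\mu_{\{e\}}')^2\le C/(Np)$. Hence $\sum_{|F|\ge2}(\mu_F')^2=O(p^{-2})$.

(c) Let $|F|=k\in\{2,3,4\}$, and suppose that exactly $l$ dyads of $F$ have an endpoint of degree one in $F$. Split each $d_e(x_e)$ into its linear term and a remainder. If one of these $l$ dyads contributes its linear term, integrating over that endpoint gives zero. Thus $\mu_F^2\le CN^{-k}p^{-l}$. Counting degrees shows that $F$ has at most $k+l$ nodes. Since $n\ge cp^{1/2}$ and $l\le k$, these sets contribute at most $Cn^{l-k}p^{-l}\le Cp^{-(k+l)/2}$ to $\sum_F\mu_F^2$. When $k=2$ we have $l=2$, so the total is $O(p^{-3/2})$.

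(d) Let $\tilde x$ be an independent copy of the dyadic column and let $\lambda=n^{1/2}$. For large $n$,
$$\sum_F\lambda^{|F|}\mu_F^2=E\prod_e\{1+\lambda d_e(x_e)d_e(\tilde x_e)\}\le E\exp\Big(\frac{\lambda}{N}\sum_ec_e^2x_e\tilde x_e+C\lambda p^{-1/2}\Big).$$
The variable $N^{-1}\sum_ec_e^2x_e\tilde x_e$ has mean zero and changes by at most $C/n$ when one of its $2n$ attributes changes. By the bounded differences inequality and $n\le p$, the last expectation is at most $C$. Hence $\sum_{|F|\ge5}\mu_F^2\le Cn^{-5/2}\le Cp^{-5/4}$.

Together these show that (A4) is $O(p^{-1/8})$.

*Step 3: reduction of the second term.* Given $w$, draw $\theta_1,\ldots,\theta_k$ independently from the posterior, and write $L_a=L_{\theta_a}$. Each pair $(\theta_a,w)$ has the same law as $(\theta,w)$. For either column,
$$EL_a^2=E\prod_e\{1+d_e(x_e)^2\}\le C .$$
Hence $E\langle L\rangle^2\le C$ and $E(k^{-1}\sum_aL_a-\langle L\rangle)^2\le C/k$.

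For every $\epsilon>0$ there is a bounded Lipschitz function $\Upsilon$ with $|y\log y-\Upsilon(y)|\le\epsilon(1+y^2)$ for $y\ge0$. It therefore suffices to show that, for fixed $k$ and $\Upsilon$, the two values of $E\Upsilon(k^{-1}\sum_aL_a)$ differ by $o(1)$.

Given $\theta_a$ and $x$, the variables $\chi_e$ evaluated at $\theta_a$ are independent. They have mean zero and variance one, and satisfy $|\chi_e|\le C\rho^{-1/2}$. Define, at $\theta_a$,
$$g_{a,e}=N^{-1/2}c_e\chi_e,\qquad v_a=N^{-1}\sum_ec_e^2 .$$
For either column we have the following facts:

- $\max_e|\chi_ed_e(x_e)|\le Cp^{-1/2}\max_e|x_e|=o_{\rm p}(1)$;
- $\sum_e\chi_ed_e(x_e)-\sum_eg_{a,e}x_e$ and $\sum_e(\chi_e^2-1)d_e(x_e)^2$ have second moments $O(1/p)$;
- $\sum_ed_e(x_e)^2=v_a+o_{\rm p}(1)$, because $N^{-1}\sum_ec_e^2(x_e^2-1)$ has second moment $O(1/n)$.

Expanding the logarithm gives, uniformly,
$$\log L_a=\sum_eg_{a,e}x_e-v_a/2+o_{\rm p}(1). \tag{A5}$$
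Regard $g_a$ as a symmetric $n\times n$ matrix with zero diagonal. Its entries above the diagonal are independent and centred given $\theta_a$, so
$$E\|g_a\|_F^2\le C,\qquad E\,{\rm tr}(g_a^4)\le CN^{-2}(n^3+N/\rho)=O(1/n).$$
Thus $\|g_a\|_F=O_{\rm p}(1)$ and $\|g_a\|_{\rm op}=o_{\rm p}(1)$.

*Step 4: a central limit theorem.* Let $g$ be a deterministic symmetric matrix with zero diagonal, $\|g\|_F\le C$ and $\|g\|_{\rm op}\to0$. For the dyadic column, let $W=\sum_eg_ex_e$, which has variance $\sigma^2=\sum_eg_e^2$.

The nonzero terms of $EW^4$ correspond to multigraphs with four edges and no node of degree one. These are a quadruple edge, two double edges, a triangle with one edge doubled, and a four-cycle. Within each shape, the expectation of the product of the $x_e$ is bounded and does not depend on the node labels. Pairs of disjoint double edges give $3\sigma^4$, up to an error $O\{\sum_i(\sum_jg_{ij}^2)^2\}$. The other shapes are bounded by constant multiples of
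$$\sum_i\Big(\sum_jg_{ij}^2\Big)^2,\qquad\Big|\sum_{i,j}g_{ij}^2(g^2)_{ij}\Big|,\qquad{\rm tr}(g^4).$$
Each of these is at most $\|g\|_{\rm op}^2\|g\|_F^2$. Hence $EW^4-3\sigma^4\to0$, and also $\max_i\sum_jg_{ij}^2\le\|g\|_{\rm op}^2\to0$.

De Jong (1987, Theorem 2.1) shows that a standardized sum of degenerate pairwise terms in independent variables is asymptotically standard normal if its fourth moment tends to 3 and the largest variance involving any one variable tends to zero. Therefore $W\to N(0,\sigma_0^2)$ along every subsequence on which $\sigma\to\sigma_0$, the case $\sigma_0=0$ being trivial. For the Gaussian column, $W$ is exactly $N(0,\sigma^2)$.

Now condition on $(w,\theta_1,\ldots,\theta_k)$, which is independent of $x$, and apply this to linear combinations of $g_1,\ldots,g_k$. By the Cramér–Wold device, the vector $(\sum_eg_{a,e}x_e-v_a/2)_{a\le k}$ has the same limit for both columns along every subsequence on which the $v_a$ and the inner products of the $g_a$ converge. Together with (A5), this shows that the two values of $E\Upsilon(k^{-1}\sum_aL_a)$ differ by $o(1)$.

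The argument applies to arbitrary sequences of priors, indices $t$ and values of the other columns, so the convergence is uniform. Both terms in (A3) thus change by $o(1)$, and summing over the $p$ columns completes the proof. □

### A4. Proof of Theorem 3

We show that each experiment can match the other when given $o(p)$ auxiliary bits, and that a small validation sample can replace those bits. The use of a weak auxiliary channel to pass from information to risk follows Guo et al. (2005) and Barbier et al. (2019). Inner products and norms of targets are taken in $L^2(\mu)$.

A *validation sample* is either the set of $m^2$ dyads between two disjoint groups of $m$ nodes, or $m^2$ observations from the Gaussian experiment. In both cases $\epsilon_0n\le m\le n$ for a fixed $\epsilon_0>0$.

**Lemma A2.** *Under Assumptions 1–3, for every $\delta>0$ there are statistics $S(\tilde\theta)$ of the validation sample, bounded by $C$, such that for large $n$ and all $\theta,\tilde\theta$,*
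$${\rm pr}_\theta\{|S(\tilde\theta)-(\tau_\theta,\tau_{\tilde\theta})|>4\delta\}\le\exp(-c_\delta p).$$
*Here $c_\delta>0$ depends only on $\delta$, $\epsilon_0$ and $K$.*

*Proof.* Write $\tilde\theta=(\tilde B,\tilde h)$, and let $(Z,\tilde Z)=p^{-1/2}(B^{\rm T}x,\tilde B^{\rm T}x)$ with $x\sim N(0,I_p)$. Gaussian integration by parts gives $(\tau_\theta,\tau_{\tilde\theta})=E\{h(Z)\eta(\tilde Z)\}$. For the three targets, $\eta(z)$ is respectively
$$\tilde h(z),\qquad z^{\rm T}E\nabla\tilde h(\tilde Z),\qquad z^{\rm T}\tilde Hz-{\rm tr}(\tilde H\tilde B^{\rm T}\tilde B/p),$$
where $\tilde H=E\nabla^2\tilde h(\tilde Z)$. Multiply $\eta$ by a smooth cutoff, chosen uniformly in the parameters so that this expectation changes by at most $\delta$. Then $f(z,\tilde z)=h(z)\eta(\tilde z)$ and its derivatives up to order three are bounded. In the rest of this proof, constants may also depend on $\delta$ and $\epsilon_0$.

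Let $S(\tilde\theta)$ be $(m^2\rho)^{-1}\sum_ew_e\eta(\tilde Z_e)$, clipped to a fixed interval containing all inner products of targets. Clipping can only reduce the error. For the Gaussian sample, the claim follows from Bernstein's inequality because $m^2\rho\ge cp$.

For the network, put $Y_e=(Z_e,\tilde Z_e)=p^{-1/2}\sum_tX_{e,t}\zeta_t$, where $\zeta_t=(b_t,\tilde b_t)$, and let $W=\sum_ef(Y_e)$. Bernstein's inequality, given the covariates, shows that the unclipped statistic is within $\delta$ of $W/m^2$ except with probability $2\exp(-cp)$.

Index the first group of nodes by $i$ and the second by $j$. Except with probability $\exp(-cp)$, the attributes of the second group have the following two properties.

(a) Each $m\times p$ matrix $\{\varphi_{tk}(U_{jt})\}_{j,t}$ has operator norm at most $Cp^{1/2}$. This is the standard bound for matrices with independent, centred and bounded entries (Vershynin, 2018, Theorem 4.4.5).

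(b) For every $j$, the matrix $p^{-1}\sum_t\zeta_t\zeta_t^{\rm T}E(X_{ij,t}^2\mid U_{jt})$ is within a prescribed small distance of $p^{-1}\sum_t\zeta_t\zeta_t^{\rm T}$. This follows from Hoeffding's inequality and $m\le p$.

Condition on such attributes. Each $Y_{ij}$ is then a sum of independent centred terms of size $O(p^{-1/2})$. By Lindeberg's replacement argument and (b), the conditional mean of $W/m^2$ is within $\delta$ of $Ef(Z,\tilde Z)$ for large $n$.

By Assumption 2 and Taylor's theorem, altering one attribute $U_{it}$ changes $W$ by at most
$$Cp^{-1/2}\sum_k\Big\|\sum_j\nabla f(Y_{ij})\varphi_{tk}(U_{jt})\Big\|+Cm/p .$$
By (a), the sum of the squares of these bounds over $i$ and $t$ is at most $Cm^2+Cm^3/p\le Cm^2$, at every configuration. If such a sum is at most $v$ everywhere, then ${\rm pr}(|W-EW|>u)\le2\exp\{-u^2/(2v)\}$ (Boucheron et al., 2013, Theorem 6.7). Hence $W/m^2$ is within $\delta$ of its conditional mean except with probability $2\exp(-cm^2)$. Since $m^2\ge cp$, the lemma follows. □

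*Auxiliary observations.* Let $\mathcal A$ and $\mathcal A'$ be a network and the Gaussian experiment with as many observations as the network has dyads, in either order. By Theorem 2, their informations differ by at most $\delta_np$ for all priors, where $0<\delta_n\to0$. Put $M=\lceil\delta_n^{1/2}p\rceil$ and $\gamma=\delta_n^{1/8}$.

For $j\le M$, independently draw $\omega_j\sim\mu$ and $y_j\sim{\rm Ber}\{1/2+\gamma\tau_\theta(\omega_j)\}$, and let $\mathcal S_j$ denote the first $j$ pairs. The chain rule gives
$$I(\theta;\mathcal S_M\mid\mathcal A)=I(\theta;\mathcal S_M)+I(\theta;\mathcal A\mid\mathcal S_M)-I(\theta;\mathcal A).$$
Apply Theorem 2 to $\pi$ and to the posteriors given $\mathcal S_M$. This shows that the left-hand side changes by at most $2\delta_np$ when $\mathcal A$ is replaced by $\mathcal A'$.

Write $R(\cdot)$ for the Bayes risk given the indicated data. Since ${\rm ent}(1/2+u)=\log2-2u^2+O(u^4)$,
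$$I(\theta;\mathcal S_M\mid\mathcal A)=\sum_{j=0}^{M-1}\{2\gamma^2R(\mathcal A,\mathcal S_j)+O(\gamma^4)\},$$
and likewise for $\mathcal A'$. The risks are nonincreasing in $j$, so
$$R(\mathcal A,\mathcal S_M)\le R(\mathcal A')+C\gamma^2+\frac{\delta_np}{M\gamma^2}=R(\mathcal A')+o(1). \tag{A6}$$

*Removing the auxiliary observations.* Suppose that we observe $\mathcal A$ and a validation sample $\mathcal V$ that is independent of $\mathcal A$ given $\theta$. The points $\omega_j$ can be simulated, but the labels are unavailable. For each $y\in\{0,1\}^M$, let $\pi_y$ be the posterior that would result from the labels $y$, and let $\hat\tau_y$ be the corresponding posterior mean of the target. Select the $y$ that minimizes
$$\|\hat\tau_y\|^2-2\int S(\tilde\theta)\,\pi_y({\rm d}\tilde\theta).$$

Condition on $\theta$, $\mathcal A$ and the $\omega_j$. Call $\tilde\theta$ bad if the deviation in Lemma A2 exceeds $4\delta$. By Markov's inequality and a union bound, the probability that some $\pi_y$ gives mass more than $\delta$ to the bad set is at most $2^M\delta^{-1}\exp(-c_\delta p)$. This tends to zero because $M=o(p)$.

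Outside that event, the criterion is within $C\delta$ of $\|\hat\tau_y-\tau_\theta\|^2-\|\tau_\theta\|^2$ for every $y$. The loss of the selected estimate then exceeds the loss obtained with the true labels by at most $C\delta$. The loss is bounded and $\delta$ is arbitrary, so (A6) gives
$$R(\mathcal A,\mathcal V)\le R(\mathcal A')+o(1), \tag{A7}$$
uniformly in $\pi$.

*Conclusion.* For the upper bound in the theorem, set aside two groups of $m=\lfloor\varepsilon n/5\rfloor$ nodes for validation. Let $\mathcal A$ be the network on the remaining nodes, which has at least $(1-\varepsilon)N$ dyads for large $n$. It satisfies Assumptions 1–3 with a larger $K$, and (A7) applies.

For the lower bound, let $\mathcal A$ consist of $N$ Gaussian observations and let $\mathcal V$ consist of $m^2\le\varepsilon N$ further ones. Then (A7) applies with $\mathcal A'$ the full network.

For fixed $n$, both experiments are dominated, estimates may be restricted to the compact closed convex hull of the targets, and the loss is bounded and continuous. The minimax risk is therefore the supremum of the Bayes risks over finitely supported priors (Le Cam, 1986, Ch. 2). The minimax statement follows from the uniformity in $\pi$. □

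### A5. Proof of Theorem 4

**Lemma A3.** *Under the assumptions of Theorem 4, fix the scores and an integer $k\ge1$. Each of $p^{-1}E\,{\rm tr}(\Gamma^k)$ and $E(\beta^{\rm T}\Gamma^k\beta)$ differs by $o(1)$ between the network and the Gaussian experiment of size $N$, uniformly in $B$.*

*Proof.* Index the Gaussian observations by dyads as well. Each quantity is $p^{-1}N^{-k}$ times a sum over walks $t_0,e_1,t_1,\ldots,e_k,t_k$ of
$$E\prod_{a=1}^kT(w_{e_a})X_{e_a,t_{a-1}}X_{e_a,t_a},$$
weighted by $1(t_0=t_k)$ or by $b_{t_0}b_{t_k}$.

Integrating over $w$ leaves one smooth function of $Z_e$ for each distinct dyad $e$ in the walk. Expand their product about the indices $Z_e^0$ obtained by omitting the columns visited by the walk. Remainders of order $2k+1$ contribute $O(p^{k-(2k+1)/2})=o(1)$ in total. A Taylor term of order $l\le2k$ equals $p^{-l/2}$ times a bounded coefficient times
$$\prod_tE\prod_{e\in F_t}X_{e,t}.$$
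Here $t$ ranges over the $s$ distinct columns visited, each $F_t$ is a multiset of dyads from the walk, and $\sum_t|F_t|=2k+l$.

In either design this term vanishes unless every node of every multigraph $F_t$ has degree at least two. In that case $F_t$ has at most $|F_t|$ nodes. Order the columns by their first appearance in the walk. Each column after the first shares a dyad, and hence two nodes, with an earlier one. The total number $v$ of nodes therefore satisfies
$$v\le2k+l-2(s-1). \tag{A8}$$
There are finitely many patterns of coincidences among the indices, and each has $O(p^sn^v)$ labellings. Since $p\asymp N\asymp n^2$, a pattern contributes $O(n^{2s+v-2-2k-l})$. Only patterns with equality in (A8) can matter.

Equality forces every $F_t$ to be 2-regular. It also forces each $F_t$ after the first to meet the earlier ones in exactly the two endpoints of one shared dyad. The bipartite graph that joins $t$ to $e$ when $e\in F_t$ is then a tree. The walk visits every vertex of this tree, so it traverses every edge.

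If $e$ has multiplicity one in $F_t$, the tree edge joining them is traversed exactly once, and so lies on the path from $t_0$ to $t_k$. At most two edges at $t$ can lie on that path. A cycle of length three or more in $F_t$ would require at least three. Hence each $F_t$ is a union of node-disjoint double edges, and all distinct dyads in the walk are node-disjoint.

For such a pattern the dyads are independent in both designs, and $\prod_tE\prod_{e\in F_t}X_{e,t}=1$. The coefficient involves a product of expectations of smooth functions of the $Z_e^0$. By Lindeberg's argument, these differ by $O(p^{-1/2})$ between the designs. □

Choose $n'$ with $n'(n'-1)/(2p)\to\alpha'$, and compute $\Gamma$ on the first $n'$ nodes with the scores for $\alpha'$. Fix $\lambda^*$ strictly between the limits of the two largest eigenvalues in the Gaussian experiment. Let $\Pi_0$ project onto the eigenvectors of $\Gamma$ whose eigenvalues exceed $\lambda^*$.

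Consider the expected empirical spectral distribution of $\Gamma$ and its expected spectral measure at $\beta$. In the Gaussian experiment, $\|\Gamma\|_{\rm op}$ has bounded moments and is bounded with probability tending to one. All subsequential limits of the two measures are therefore compactly supported and determined by their moments. By Lemma A3, the network has the same subsequential limits.

Any limit of the first measure gives no mass to $[\lambda^*,\infty)$, and any limit of the second gives mass $A(\alpha')$ to $(\lambda^*,\infty)$. By the portmanteau theorem, along any sequence of vectors $B$,
$$E\,{\rm rank}(\Pi_0)=o(p),\qquad\liminf E\|\Pi_0\beta\|^2\ge A(\alpha').$$

Run the procedure of § 2.2 from $\Pi_0$ on the remaining nodes, whose number is proportional to $n$. These nodes are independent of $\Pi_0$. Here $G=H\beta\beta^{\rm T}$, with $H\to H_0\ne0$ by the central limit theorem. Lemma A1, applied conditionally on $\Pi_0$, shows that $\Delta=\tilde G-H\Pi_0\beta\beta^{\rm T}\Pi_0$ satisfies $E\|\Delta\|_F^2\to0$.

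Let $\hat\beta$ be a unit eigenvector of $\tilde G$, in the range of $\Pi_0$, whose eigenvalue is largest in absolute value. If $\Pi_0=0$, choose $\hat\beta$ arbitrarily. Then
$$|H|(\hat\beta^{\rm T}\beta)^2\ge|H|\,\|\Pi_0\beta\|^2-2\|\Delta\|_{\rm op},$$
and taking expectations proves the theorem. □

### A6. Proofs of the corollaries

*Proof of Corollary 1.* The third target in (2) is $b_sb_tEh''(p^{-1/2}\|B\|V)$, and its last factor is bounded and converges in probability to $H_0$. In both experiments its Bayes risk is therefore $H_0^2$ times the Bayes risk for $BB^{\rm T}/p$, up to $o(1)$. Apply Theorem 3 with $\varepsilon$ such that $(1\pm\varepsilon)\alpha$ avoid the exceptional set. Letting $\varepsilon\to0$ and using the continuity of $q^*$ gives the result. □

*Proof of Corollary 2.* The second assertion follows from Theorem 4. For the first, we start with the Gaussian experiment.

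Let $\nu=\omega^2/(1+\omega)^2$, so that $\nu\le1/6$. For standard normal variables $Z,Z'$ with correlation $q$, direct integration gives
$$\kappa(q):=\frac{{\rm cov}\{h(Z),h(Z')\}}{\bar h(1-\bar h)}=\frac{(1-\nu q^2)^{-1/2}-1}{\alpha_c\nu}=\frac1{\alpha_c}\sum_{j\ge1}\binom{2j}{j}4^{-j}\nu^{j-1}q^{2j}.$$
Since $\binom{2j}{j}4^{-j}\le1/2$ and $6^{j-1}\ge j(2j-1)$,
$$\frac{q^2}{2\alpha_c}\le\kappa(q)\le\frac{\Lambda(q)}{\alpha_c},\qquad\Lambda(q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}.$$
The function $\Lambda$ is the rate function for an average of independent random signs. For two independent draws from the prior, the overlap $q=\beta^{\rm T}\beta'$ takes $p+1$ values, each with probability at most $\exp\{-p\Lambda(q)\}$.

With $m=\lfloor\alpha_cp\rfloor$ observations, the expected divergence of the law of $w$ given $X$ from independent ${\rm Ber}(\bar h)$ variables is at most
$$\log E\{1+\kappa(q)\}^m\le\log(p+1).$$
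Let $\hat f_j$ be the posterior mean of $x\mapsto h(\beta^{\rm T}x)$ after $j$ observations. By the chain rule and Pinsker's inequality, the same divergence is at least $2\sum_{j<m}E\|\hat f_j-\bar h\|^2$, with the norm taken in $L^2(\mu)$. The summands are nondecreasing in $j$, so they tend to zero whenever $\limsup j/p<\alpha_c$.

If $q$ now denotes the overlap of two posterior draws, the $j$th summand equals $\bar h(1-\bar h)E\kappa(q)$. Hence
$$E\|E(\beta\beta^{\rm T}\mid X,w)\|_F^2=Eq^2\to0$$
in the Gaussian experiment of size $(1+\varepsilon)N$, provided that $(1+\varepsilon)\alpha<\alpha_c$.

The third target corresponds to $H_0\beta\beta^{\rm T}$, and its Bayes risk is $H_0^2\{1-E\|E(\beta\beta^{\rm T}\mid X,w)\|_F^2\}$. By Theorem 3, the same limit therefore holds in the network. Finally, for any estimator of unit length,
$$E(\hat\beta^{\rm T}\beta)^2\le E\|E(\beta\beta^{\rm T}\mid X,w)\|_F\to0 .$$
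□
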